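\documentclass[11pt,leqno]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{problem}{Problem}
\newtheorem{question}{Open Question}
\newcommand{\R}{\mathbb R}
\newcommand{\eps}{\varepsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\tp}{^{\otimes p}}
\newcommand{\tq}{^{\otimes p-1}}
\newcommand{\cA}{\mathcal A}
\newcommand{\cD}{\mathcal D}
\newcommand{\cE}{\mathcal E}
\newcommand{\cN}{\mathcal N}
\newcommand{\cR}{\mathcal R}
\newcommand{\cS}{\mathcal S}
\newcommand{\cT}{\mathcal T}
\newcommand{\hT}{\widehat{\mathcal T}}
\DeclareMathOperator*{\argmin}{arg\,min}

\title{Limits of Irrevocable Residual Deflation for\\
Symmetric Orthogonal Tensor Decomposition}
\author{Claude}
\date{Autonomous unpublished manuscript}

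\begin{document}
\maketitle

\begin{abstract}
Residual deflation decomposes a nearly orthogonally decomposable symmetric
tensor by repeatedly subtracting a best rank-one approximation. For fixed
order $p\ge3$, dimension $n$ and eigenvalues of modulus at least one, it is
known to have error $O(\eps)$ under noise of operator norm
$\eps\le c\,n^{-1/(p-1)}$. We determine how far this condition can be relaxed
when each term may be corrected before it is subtracted. The correction may be
any deterministic function of $\eps$ and of the approximations computed so far.
If both the computed and the subtracted terms must have error $O(\eps)$, the
optimal noise tolerance has order $n^{-1/2}$ for $p=3$ and order
$(\log n)^{-1/(p-3)}$ for every $p\ge4$. If only the subtracted terms must be
accurate, the tolerance lies between two negative powers of $\log n$ for every
$p\ge3$. If earlier terms may be revised, a tolerance independent of both the
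dimension and the eigenvalue ratio is attainable.
\end{abstract}

\noindent\textbf{Key words.} orthogonally decomposable tensor, deflation,
perturbation analysis, lower bound, online load balancing

\smallskip
\noindent\textbf{AMS subject classifications.} 15A18, 15A69, 68W27

\section{Introduction}\label{sec:intro}
Fix an integer $p\ge3$. A symmetric tensor $\cT\in\bigotimes^p\R^n$ is
\emph{symmetrically orthogonally decomposable} (SOD) if
\begin{equation}\label{eq:sod}
\cT=\lambda_1v_1\tp+\dots+\lambda_nv_n\tp
\end{equation}
for an orthonormal basis $v_1,\dots,v_n$. The pairs $(\lambda_i,v_i)$ are its
\emph{eigenpairs}. In independent component analysis and in latent variable
models they encode the unknown parameters, and $\cT$ is observed with error
\cite{Comon,AGHKT}. After a rescaling, the data take the form
\begin{equation}\label{eq:input}
\hT=\cT+\cE,\qquad \min_i|\lambda_i|\ge1,\qquad
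\cE\text{ symmetric},\qquad\|\cE\|\le\eps,
\end{equation}
where $\|\cdot\|$ is the operator norm. We call \eqref{eq:input} an \emph{input
at level $\eps$}, and write $\kappa=\max_i|\lambda_i|/\min_i|\lambda_i|$.

Mu, Hsu and Goldfarb \cite{MHG15,MHG17} analyzed two greedy methods for
recovering the eigenpairs. Residual deflation (SROAwRD) subtracts a best
rank-one approximation at each step, and is guaranteed to succeed when
$\eps\le c\,n^{-1/(p-1)}$. Constrained deflation (SROAwCD) leaves the tensor
unchanged and forces each new vector to be nearly orthogonal to the earlier
ones. It succeeds when $\eps\le c/\kappa^2$, whatever the dimension, but its
subproblems are constrained. Open Question~1 of \cite{MHG17} asks whether the
dimension can be removed from the first condition. The authors attribute its
presence to the errors left behind by subtracting inexact terms.

This explanation suggests a repair. The errors of successive terms need not be
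allowed to point in a common direction: we could adjust each term before
subtracting it. We study all repairs of this kind at once.

\paragraph{Deflation rules.}
A \emph{rule} is a deterministic map that takes the best rank-one
approximations computed so far and returns the next rank-one term to subtract;
see Algorithm~\ref{alg:rule}. It may depend on $n$, $p$ and $\eps$, and its
running time is unrestricted. It has no other access to the tensor, and it
cannot change a term once that term has been subtracted. SROAwRD is the
identity rule $(\mu_k,u_k)=(\hat\lambda_k,\hat v_k)$. Damping the weight gives
another rule, and so does orthogonalizing $\hat v_k$ against its predecessors,
as is done for matrices in \cite{Mackey}.

\begin{algorithm}[ht]
\caption{Successive rank-one approximation with a deflation rule}
\label{alg:rule}
\begin{algorithmic}[1]
\REQUIRE a symmetric tensor $\hT\in\bigotimes^p\R^n$.
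\STATE $\hT_0\gets\hT$
\FOR{$k=1$ to $n$}
\STATE \emph{computed pair:}
$(\hat\lambda_k,\hat v_k)\in\argmin_{\lambda\in\R,\,\|v\|=1}
\|\hT_{k-1}-\lambda v\tp\|_F$
\STATE \emph{subtracted pair:} $(\mu_k,u_k)\gets
\mathrm{rule}\big((\hat\lambda_i,\hat v_i)_{i\le k}\big)\in\R\times\R^n$
\STATE $\hT_k\gets\hT_{k-1}-\mu_ku_k\tp$
\ENDFOR
\RETURN the computed and the subtracted pairs.
\end{algorithmic}
\end{algorithm}

\paragraph{Accuracy.}
A pair $(\mu,u)$ is \emph{within $\gamma$} of an eigenpair $(\lambda,v)$ if,
for some sign $\sigma\in\{\pm1\}$,
\[
|\sigma^p\mu-\lambda|\le\gamma\qquad\text{and}\qquad
\|\sigma u-v\|\le\gamma/|\lambda|.
\]
A \emph{run} is an execution of Algorithm~\ref{alg:rule} with any choice of
exact minimizers in line~3. A rule is \emph{$K$-accurate at level $\eps$} if,
for every run on every input at level $\eps$, there is a permutation $\pi$ such
that for each $k$ the $k$th computed pair and the $k$th subtracted pair are both
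within $K\eps$ of $(\lambda_{\pi(k)},v_{\pi(k)})$. For the identity rule, this
is the guarantee studied in \cite{MHG15,MHG17}. A rule is \emph{weakly
$K$-accurate} if we require this only of the subtracted pairs.

\begin{problem}\label{prob}
Let $\eps^\star(n)$ be the supremum of those $\bar\eps$ such that, at every level
$0<\eps\le\bar\eps$, some rule is $K$-accurate in dimension $n$. Find the order
of $\eps^\star(n)$ for fixed $p$ and $K$.
\end{problem}

\begin{theorem}\label{thm:main}
For every $p\ge3$ there is a constant $K_0$ such that, for each fixed $K\ge K_0$
and as $n\to\infty$,
\[
\eps^\star(n)=
\begin{cases}
\Theta\big(n^{-1/2}\big),&p=3,\\[2pt]
\Theta\big((\log n)^{-1/(p-3)}\big),&p\ge4.
\end{cases}
\]
The implied constants depend only on $p$ and $K$.
\end{theorem}

Thus the dimension cannot be removed, either for SROAwRD or for any other rule.
For $p=3$, no rule improves the order of the condition in \cite{MHG15}. For
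$p\ge4$, an explicit rule replaces the power of $n$ by a power of $\log n$. For
fourth-order tensors, for instance, the guarantee rises from $n^{-1/3}$ to
$1/\log n$, and this is optimal.

Two further results show which features of the model matter. For weak accuracy
the tolerance lies between two negative powers of $\log n$ for every $p\ge3$.
Here our exponents do not match. If earlier terms may be revised, then $n$
unconstrained rank-one approximations suffice at a noise level that depends on
neither $n$ nor $\kappa$.

\paragraph{Organization.}
Section~\ref{sec:notation} fixes notation, and Section~\ref{sec:review} reviews
earlier work. Section~\ref{sec:lower} proves the lower bounds.
Section~\ref{sec:upper} constructs the matching rule and completes the proof of
Theorem~\ref{thm:main}. The appendix treats deflation with revision.

\section{Notation}\label{sec:notation}
Throughout, $n\ge3$ and $[n]=\{1,\dots,n\}$. The orthogonal projection onto a
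subspace $Z$ is $P_Z$. The positive constants $c$ and $C$ may change from line
to line.

\paragraph{Multilinear maps and norms.}
We view a symmetric tensor $\cA$ as a $p$-linear form. We write
$\cA x\tp=\cA(x,\dots,x)$, and define the vector $\cA x\tq$ by
$\ip{\cA x\tq}{y}=\cA(x,\dots,x,y)$. The operator norm $\|\cA\|$ is the maximum
of the form over $p$ unit vectors. By symmetry it equals
$\max_{\|x\|=1}|\cA x\tp|$ (see \cite[Section~2]{MHG17}). For $x,y$ in the unit
ball,
\begin{equation}\label{eq:lip}
\|\cA x\tq-\cA y\tq\|\le(p-1)\|\cA\|\|x-y\|,\qquad
|\cA x\tp-\cA y\tp|\le p\|\cA\|\|x-y\|.
\end{equation}
The tensor \eqref{eq:sod} has norm $\max_i|\lambda_i|$. We say that $\cA$ is
\emph{supported on $Z$} if $\cA x\tp=\cA(P_Zx)\tp$ for all $x$.

\paragraph{Best rank-one approximation.}
A pair $(\hat\lambda,\hat v)$ with $\|\hat v\|=1$ minimizes the Frobenius norm
$\|\cA-\lambda v\tp\|_F$ exactly when $\hat v$ maximizes $|\cA v\tp|$ on the unit
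sphere and $\hat\lambda=\cA\hat v\tp$. In that case
\begin{equation}\label{eq:kkt}
|\hat\lambda|=\|\cA\|\qquad\text{and}\qquad\cA\hat v\tq=\hat\lambda\hat v.
\end{equation}
A \emph{change of sign} replaces a pair $(\lambda,v)$ by $((-1)^p\lambda,-v)$,
which represents the same tensor.

\section{Review of earlier perturbation bounds}\label{sec:review}
Zhang and Golub \cite{ZG} showed that SROAwRD is exact when $\cE=0$. The robust
version reads as follows in our terminology. Even orders are also treated in
\cite{MHG15}, but we will use only the case $p=3$.

\begin{theorem}[{\cite[Theorem 3.1]{MHG15}}]\label{thm:mhg}
For odd $p\ge3$ there is $c=c(p)>0$ such that the identity rule is
$20$-accurate at every level $\eps\le c\,n^{-1/(p-1)}$.
\end{theorem}

For comparison, \cite[Theorem 4.1]{MHG17} shows that SROAwCD with
near-orthogonality parameter $1/(2\kappa)$ has error at most $(6.2+4\kappa)\eps$
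when $\eps\le1/(50\kappa^2)$. If line~3 is replaced by the tensor power method,
then for $p=3$ worst-case noise of order $1/n$ is handled in \cite{AGHKT}, and of
order $n^{-1/2}$ in \cite{WA}. Those two results also account for the cost of
the subproblems. Like \cite{MHG15,MHG17}, we assume that the subproblems are
solved exactly, so that we study deflation alone.

Auddy and Yuan \cite{AY20} proved perturbation bounds between two orthogonally
decomposable tensors that involve neither $n$ nor $\kappa$. So the eigenpairs are
identifiable at a constant noise level, and any dependence on $n$ comes from the
algorithm. Their later analysis of residual deflation \cite{AY25} needs a
rank-dependent signal strength and further structural assumptions on $\cE$.
Schramm and Steurer \cite{SS} control deflation errors by orthonormalizing the
estimated components before subtracting them. They work with $p=4$, unit weights,
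and noise measured in the larger norm of a square unfolding. Their idea is the
closest precedent for our corrections.

We need the following variant of \cite[Theorem 2.2]{MHG15}, in which the
orthonormal vectors need not span $\R^n$. The argument is that of \cite{MHG15}.

\begin{lemma}\label{lem:one}
Let $\cR=\sum_{j\in J}\lambda_jv_j\tp+\cN$, where the $v_j$ are orthonormal,
$\Lambda=\max_j|\lambda_j|>0$, and $\cN$ is symmetric with
$\|\cN\|\le\gamma\le\Lambda/100$. Let $(\hat\lambda,\hat v)$ be a best rank-one
approximation of $\cR$. Then for some $j\in J$, after a change of sign,
\[
|\lambda_j|\ge\Lambda-2\gamma,\qquad\|\hat v-v_j\|\le2\gamma/\Lambda,\qquad
|\hat\lambda-\lambda_j|\le(2p+1)\gamma.
\]
\end{lemma}

\begin{proof}
Put $x_i=\ip{v_i}{\hat v}$, let $j$ maximize $|\lambda_j||x_j|^{p-2}$, and
arrange that $x_j\ge0$. Then
$\Lambda-\gamma\le|\hat\lambda|\le|\lambda_j|x_j^{p-2}+\gamma$. This gives the
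first claim and $x_j\ge0.98$, so $\zeta=(1-x_j^2)^{1/2}\le0.2$. Projecting
\eqref{eq:kkt} onto $v_j^\perp$ yields
$0.99\Lambda\zeta\le\Lambda\zeta^{p-1}+\gamma\le0.2\Lambda\zeta+\gamma$. Hence
$\|\hat v-v_j\|\le\sqrt2\,\zeta\le2\gamma/\Lambda$. The last claim follows by
applying \eqref{eq:lip} to $\cR-\cN$.
\end{proof}

\section{Lower bounds for every rule}\label{sec:lower}
The main result of this section is the following.

\begin{theorem}\label{thm:lower}
For every $p\ge3$ and $K\ge1$ there are $c,C>0$ such that the following hold for
$0<\eps\le c$.
\begin{enumerate}
\item[(i)] If $\eps^{p-3}\log(n\eps^2)\ge C$, no rule is $K$-accurate at level
$\eps$.
\item[(ii)] If $\eps^{p-2}\log n\ge C$, no rule is weakly $K$-accurate at level
$\eps$.
\end{enumerate}
In both cases the rule fails on an input whose ratio $\kappa$ is bounded in terms
of $p$ alone.
\end{theorem}

The input depends on the rule. Every computed vector is tilted slightly toward
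each direction in a block. All but at most one of these tilts belong to the true
eigenvector, and the rule cannot tell which one is noise. Removing all of them
would cost more than $K\eps$. We therefore keep a direction that the rule has
neglected, and repeat the construction among the directions kept. After about
$\log(n\eps^2)$ rounds, one direction has collected an error of order
$\eps^{p-2}$ from every round.

This tournament is modeled on the lower bound of Azar, Naor and Rom for online
load balancing \cite{ANR}. Choosing the answers first and the input afterwards
is the resisting-oracle method of Nemirovski and Yudin \cite{NY}. The additional
difficulty here is that the answers must be \emph{exact global} minimizers in
line~3, in the prescribed order, for a single tensor.

\subsection{A tournament against the rule}
Let $\eta\le1/400$ be a small positive constant depending only on $p$, to be
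fixed in Lemma~\ref{lem:realize}, and let $\tau=\eta/10$. We multiply all tensors
by $\tau$ and rescale the rule accordingly. It then suffices to construct an
input with eigenvalues in $[\tau,1]$ and noise at most $\tau\eps$, and a run in
which, under every matching, some required pair has an eigenvalue or eigenvector
error larger than $K\eps$. Set
\[
a=\frac{\tau\eps}{17p^2},\quad\rho=(K+1)\eps,\quad
b=\big\lceil2^{p+6}(\rho/a)^p\big\rceil,\quad s=a\sqrt b,\quad
m=\big\lfloor(ab)^{-2}\big\rfloor.
\]
The integer $b$ depends only on $p$ and $K$. We have $\rho\le s$, $ms^2\le1/b$
and $s^2\sqrt m\le a$. We take $\eps$ small in terms of $p$ and $K$, so that in
particular $s^2\le a$ and $m\ge(ab)^{-2}/2$. There will be $H=O(\eps^{2-p})$
rounds, where the implied constant depends only on $p$ and $K$. Put $N=(4b)^H$
and assume
\begin{equation}\label{eq:dim}
n\ge4mN.
\end{equation}

\paragraph{The rounds.}
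Start with an orthonormal set $W_1$ of $N$ vectors. In round $\ell\in[H]$, divide
$W_\ell$ into $\beta=4(4b)^{H-\ell}$ blocks of size $b$. For a block $B$ put
$z_B=a\sum_{w\in B}w$, so that $\|z_B\|=s$. Each step uses one block, and a block
is \emph{exhausted} once it has been used $m$ times. The round ends when
$\beta/2$ blocks are exhausted. Steps are numbered consecutively across rounds.

At step $k$, the \emph{score} of a block $B$ is $\sum_i|\ip{u_i}{z_B}|^{p-1}$,
summed over the earlier steps $i$ of the current round. Let $B_k$ be an
unexhausted block of least score, and call this score $\psi_k$. Choose a unit
vector $e_k$ orthogonal to $W_1$ and to all $e_i$ and $u_i$ with $i<k$. Present to
the rule, as its $k$th computed pair,
\begin{equation}\label{eq:fed}
\lambda_k=1-8\ell s^{p-1}-4\psi_k-\frac{ka}{n},\qquad
y_k=\sqrt{1-s^2}\,e_k+z_{B_k}.
\end{equation}
The step is \emph{tame} if the response $(\mu_k,u_k)$ satisfies, after a change
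of sign,
\begin{equation}\label{eq:tame}
|\mu_k-\lambda_k|\le\rho,\qquad\|u_k-y_k\|\le\rho.
\end{equation}
Otherwise it is \emph{wild}, and we record $(\mu_k,u_k)=(\lambda_k,y_k)$ in place
of the response. Thus \eqref{eq:tame} holds for all recorded pairs.

At the end of the round, call $w\in W_\ell$ \emph{spoiled} if
$\sum_k|\ip{u_k-y_k}{w}|^p>2^{-p-4}ma^p$, summed over the steps of the round.
There are at most $m\beta$ such steps, and
$\sum_w|\ip{u_k-y_k}{w}|^p\le\rho^p$ for each. So at most
$2^{p+4}\beta(\rho/a)^p\le\beta b/4$ vectors are spoiled, and at most $\beta/4$
blocks consist entirely of spoiled vectors. We can therefore choose one unspoiled
vector from each of $\beta/4$ exhausted blocks. These vectors form $W_{\ell+1}$.

The set $W_{H+1}$ consists of one vector $w_*$. The total number $M$ of steps is
at most $\sum_\ell m|W_\ell|/b\le mN$. Hence
\[
Z=\operatorname{span}\big(W_1\cup\{e_k,u_k:k\le M\}\big)
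\]
has dimension at most $3mN$, and \eqref{eq:dim} leaves room for every $e_k$.

\paragraph{The scores are small.}
For a step $i$ of round $\ell$, the projection of $u_i$ onto the span of $W_\ell$
has norm at most $s+\rho\le2s$. Therefore
$\sum_B|\ip{u_i}{z_B}|^{p-1}\le(2s^2)^{p-1}$. More than $\beta/2$ blocks are
available at each step, so
\begin{equation}\label{eq:score}
\psi_k\le2m(2s^2)^{p-1}\le2^ps^{2p-4}/b\le s^{p-1}.
\end{equation}
Since $Hs^{p-1}=O(\eps)$, it follows that $\lambda_k\in[0.9,1]$,
$\mu_k\in[1/2,2]$ and $\mu_k\|u_k\|\le2$.

\begin{lemma}\label{lem:game}
There are orthonormal vectors $v_1,\dots,v_M\in Z$, all orthogonal to $w_*$, with
$\|y_k-v_k\|\le3a$. Put
\[
\cS_k=\sum_{i\le k}\mu_iu_i\tp,\qquad
\cD_k=\cS_k-\sum_{i\le k}\lambda_iv_i\tp.
\]
Then $\cD_Mw_*\tp\ge c_1H\eps^{p-2}$, where $c_1>0$ depends only on $p$ and $K$.
\end{lemma}

\begin{proof}
Consider a block $B$ of round $\ell$ that was used at a nonempty set $I$ of
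steps. Let $z'_B=a\sum_{w\in B\setminus W_{\ell+1}}w$. Since
$|I|\,\|z'_B\|^2\le ms^2\le1$, the equation $|I|\theta^2-2\theta+\|z'_B\|^2=0$ has
a root $\theta\in[0,s^2]$. Define
\[
v_k=e_k+z'_B-\theta\sum_{j\in I}e_j\qquad(k\in I).
\]
The equation for $\theta$ says that these vectors are orthonormal. Moreover
$\|y_k-v_k\|\le s^2+a+s^2\sqrt m\le3a$. A member of $W_1$ can occur in $z'_B$ only
in the round in which it is discarded, and $w_*$ is never discarded. So vectors
from different blocks or rounds are orthogonal to each other and to $w_*$.

For $\mu\in[1/2,2]$ and $g\in\R$ we have
\[
\mu(a+g)^p\ge2^{-p-1}a^p-3|g|^p,\qquad\mu g^p\ge-3|g|^p.
\]
For the first inequality, treat $|g|\le a/2$ and $|g|>a/2$ separately. In each
round, $\ip{y_k}{w_*}$ equals $a$ at exactly $m$ steps and vanishes at the others.
Apply the two inequalities with $g=\ip{u_k-y_k}{w_*}$. As $w_*$ is unspoiled, the
round contributes at least $(2^{-p-1}-3\cdot2^{-p-4})ma^p\ge2^{-p-3}b^{-2}a^{p-2}$
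to $\cS_Mw_*\tp=\cD_Mw_*\tp$.
\end{proof}

\subsection{Realizing the tournament by one tensor}
We next show that the pairs \eqref{eq:fed} are exact solutions of line~3 for as
long as the accumulated error stays below $\eta$.

\begin{lemma}\label{lem:realize}
Let $t\in[M]$, and suppose $\|\cD_k\|\le\eta$ for all $k<t$. Let
$\cT=\sum_{k\le t}\lambda_kv_k\tp+\cT'$, where $\cT'$ is an SOD tensor on
$\{v_1,\dots,v_t\}^\perp$ with eigenvalues in $[0,1/2]$. There is a symmetric
$\cE$ with $\|\cE\|\le16p^2a$ such that, for each $k\le t$, the tensor
$\lambda_ky_k\tp$ is the unique best rank-one approximation of
$\cT+\cE-\cS_{k-1}$. If $\cT'=0$, then $\cE$ can be taken to be supported on $Z$.
\end{lemma}

\begin{proof}
We first make each $y_k$ a stationary point, by solving
\begin{equation}\label{eq:interp}
\cE y_k\tq=\lambda_ky_k-\cT y_k\tq+\cS_{k-1}y_k\tq\qquad(k\le t).
\end{equation}
Since $e_k$ is orthogonal to the earlier $u_i$, the last term equals
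$\cS_{k-1}z_{B_k}\tq$ and has norm at most $(1+\eta)s^{p-1}\le2a$. Also
$\cT v_k\tq=\lambda_kv_k$. By \eqref{eq:lip}, the right side of \eqref{eq:interp}
therefore has norm at most $3pa+2a\le4pa$.

For $\xi=(\xi_1,\dots,\xi_t)\in(\R^n)^t$, put $|\xi|=\max_k\|\xi_k\|$ and define a
symmetric tensor by
\[
\cE_\xi x\tp=\sum_{k\le t}\Big(p\ip{\xi_k}{x}\ip{v_k}{x}^{p-1}
-(p-1)\ip{\xi_k}{v_k}\ip{v_k}{x}^p\Big).
\]
Because $p-1\ge2$, we have $\|\cE_\xi\|\le2p|\xi|$ and $\cE_\xi v_k\tq=\xi_k$. By
\eqref{eq:lip}, the linear map $\xi\mapsto(\cE_\xi y_k\tq)_{k\le t}$ differs from
the identity by at most $6p^2a\le1/2$ in the norm $|\cdot|$. Hence
\eqref{eq:interp} has a solution $\cE=\cE_\xi$ with $|\xi|\le8pa$, and
$\|\cE\|\le16p^2a$. If $\cT'=0$, the right sides of \eqref{eq:interp} lie in $Z$,
and the same argument works with $\xi\in Z^t$.

Now fix $k\le t$ and put $\cR=\cT+\cE-\cS_{k-1}$. For $k\le j\le t$,
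equation \eqref{eq:interp} gives
\[
\cR y_j\tq=\lambda_jy_j+q_j,\qquad q_j=(\cS_{j-1}-\cS_{k-1})z_{B_j}\tq.
\]
In particular $q_k=0$. We claim that
\begin{equation}\label{eq:order}
\lambda_j+2\|q_j\|<\lambda_k\qquad(k<j\le t).
\end{equation}
If $j$ belongs to a later round than $k$, then $\lambda_k-\lambda_j>4s^{p-1}$ by
\eqref{eq:fed} and \eqref{eq:score}, whereas $\|q_j\|\le(1+2\eta)s^{p-1}$. If they
belong to the same round, then $B_j$ was available at step $k$, so its score at
that step was at least $\psi_k$. Consequently
\[
\psi_j-\psi_k\ge\sum_{k\le i<j}|\ip{u_i}{z_{B_j}}|^{p-1}\ge\|q_j\|/2,
\]
and \eqref{eq:order} again follows from \eqref{eq:fed}.

Finally, let $x$ maximize $|\cR x\tp|$ on the unit sphere. We have
\[
\cR=\sum_{k\le j\le t}\lambda_jv_j\tp+\cT'+(\cE-\cD_{k-1}),\qquad
\|\cE-\cD_{k-1}\|\le2\eta.
\]
By Lemma~\ref{lem:one}, after a change of sign, $\cR x\tp>0$ and
$\|x-v_j\|\le5\eta$ for some $j$ with $k\le j\le t$. Put $h=x-y_j$. Then
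$\|h\|\le6\eta$ and $\ip{y_j}{h}=-\|h\|^2/2$, so $|\ip{v_j}{h}|\le4\eta\|h\|$.
With implied constants depending only on $p$,
\[
\cR(y_j,\dots,y_j,h,h)=\lambda_j\ip{v_j}{h}^2+O(\eta)\|h\|^2=O(\eta)\|h\|^2.
\]
The terms of degree at least three in $h$ in the expansion of $\cR(y_j+h)\tp$ are
also $O(\eta)\|h\|^2$. Thus, once $\eta$ is small in terms of $p$,
\begin{align*}
\cR x\tp&=\ip{\lambda_jy_j+q_j}{y_j+ph}+O(\eta)\|h\|^2\\
&\le\lambda_j+(1+p\|h\|)\|q_j\|-\big(p\lambda_j/2-O(\eta)\big)\|h\|^2
\le\lambda_j+2\|q_j\|-\|h\|^2.
\end{align*}
But $\cR x\tp\ge\cR y_k\tp=\lambda_k$. By \eqref{eq:order}, this forces $j=k$ and
$h=0$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:lower}}
Let $t$ be the first step that is wild or satisfies $\|\cD_t\|>\eta$. If there is
no such step, let $t=M$. There are three cases:
\begin{enumerate}
\item[(A)] step $t$ is wild;
\item[(B)] step $t$ is tame and $\|\cD_t\|>\eta$;
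\item[(C)] $t=M$, every step is tame, and $\|\cD_M\|\le\eta$.
\end{enumerate}
In each case Lemma~\ref{lem:realize} applies, and all steps before $t$ are tame.
So Algorithm~\ref{alg:rule} has a run on $\cT+\cE$ whose first $t$ computed pairs
are \eqref{eq:fed}. In an accurate matching, the $k$th of these pairs can be
assigned only to $(\lambda_k,v_k)$. The same holds for the subtracted pair of a
tame step $k\le t$.

\begin{proof}[Proof of (i)]
Choose $H=\lceil C_1\eps^{3-p}\rceil$, where $c_1C_1>2^{p/2}(pK+1)$. Since
$m\le a^{-2}$, the hypothesis of (i) implies \eqref{eq:dim} when $C$ is large.

In cases (A) and (B), let all eigenvalues of $\cT'$ equal $\tau$. In case (A), a
response with errors at most $K\eps$ relative to $(\lambda_t,v_t)$ would be tame,
because $K\eps+3a\le\rho$. So the run is inaccurate. In case (B),
\[
|\hat\lambda_{t+1}|=\|\cT'+\cE-\cD_t\|>\eta-\tau-\tau\eps>\tau+K\eps,
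\]
although every unassigned eigenvalue equals $\tau$. The run is again inaccurate.

In case (C), choose a unit vector $f\perp Z$, and put $v=(w_*+f)/\sqrt2$ and
$v'=(w_*-f)/\sqrt2$. Let $\cT'$ have the eigenpair $(1/2,v)$, and let its other
eigenvalues equal $\tau$. The residual $\hT_M=\cT'+\cE-\cD_M$ has norm at most
one. By Lemma~\ref{lem:one}, after a change of sign
$\|\hat v_{M+1}-v\|\le8\eta$, so $\hat v_{M+1}$ can be assigned only to $v$.
Suppose that $\|\hat v_{M+1}-v\|\le K\eps$. Then \eqref{eq:lip} and \eqref{eq:kkt}
give $|\ip{\hT_Mv\tq}{v'}|\le pK\eps$. On the other hand, $\cT'v\tq\perp v'$ and
$\cD_M$ is supported on $Z$. Therefore
\[
2^{-p/2}\,\cD_Mw_*\tp=\ip{\cD_Mv\tq}{v'}\le(pK+1)\eps.
\]
This contradicts Lemma~\ref{lem:game} and the choice of $H$.
\end{proof}

\begin{proof}[Proof of (ii)]
Choose $H=\lceil C_2\eps^{2-p}\rceil$, where $c_1C_2>\eta$. When $C$ is large, the
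hypothesis of (ii) gives $n\ge4mN/a^2$. Lemma~\ref{lem:game} excludes case (C).
Let $t_*=t$ in case (A), and $t_*=t+1$ in case (B). We will hide all remaining
eigenvectors from the rule through step $t_*$.

Apply Lemma~\ref{lem:realize} with $\cT'=0$, and put
$\cA=\sum_{k\le t}\lambda_kv_k\tp+\cE$. Fix a run on $\cA$ that begins with the
first $t$ pairs \eqref{eq:fed}, and let $(\mu_*,u_*)$ be the actual response of the
rule at step $t_*$. The residuals presented to line~3 at steps $1,\dots,t_*$ are
supported on $Z$. Their norms exceed $\tau$: they are $\lambda_1,\dots,\lambda_t$
and, in case (B), $\|\cE-\cD_t\|$.

Let $Z'=Z+\operatorname{span}\{u_*\}$. On $\{v_1,\dots,v_t\}^\perp$, which has
dimension at least $3mN/a^2$, the projection $P_{Z'}$ has trace at most $3mN$.
Every real symmetric matrix has constant diagonal in some orthonormal basis. So
this subspace has an orthonormal basis $(f_j)$ with $\|P_{Z'}f_j\|\le a$ for all
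$j$. Put $f'_j=f_j-P_Zf_j$ and
\[
\cT=\sum_{k\le t}\lambda_kv_k\tp+\tau\sum_jf_j\tp,\qquad
\hT=\cA+\tau\sum_j(f'_j)\tp.
\]
For a unit vector $x$,
\[
\sum_j\big|\ip{f'_j}{x}^p-\ip{f_j}{x}^p\big|
\le pa\sum_j\big(\ip{f'_j}{x}^2+\ip{f_j}{x}^2\big)\le2pa.
\]
Hence $\|\hT-\cT\|\le17p^2a=\tau\eps$.

The tensor $\hT-\cA$ is supported on $Z^\perp$ and has norm at most $\tau$. If
$\cR$ is supported on $Z$, then
\[
|(\cR+\hT-\cA)x\tp|\le\|\cR\|\|P_Zx\|^p+\tau\|P_{Z^\perp}x\|^p.
\]
So when $\|\cR\|>\tau$, adding $\hT-\cA$ does not change the best rank-one
approximations of $\cR$. The first $t_*$ steps of our run on $\cA$ are therefore
also the first $t_*$ steps of a run on $\hT$.

In that run, the earlier subtracted pairs use up $v_1,\dots,v_{t_*-1}$. The vector
$u_*\in Z'$ has distance at least $\sqrt{1-a^2}$ from each $\pm f_j$. In case (A),
the pair $(\mu_*,u_*)$ cannot be assigned to $(\lambda_t,v_t)$ either, since the
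step is wild. No eigenpair is left for it.
\end{proof}

\section{Balanced deflation}\label{sec:upper}
We now give a rule that attains the bound of Theorem~\ref{thm:lower}(i) for
$p\ge4$. It is stated as Algorithm~\ref{alg:bal}. Lines 1--3 remove from the
computed pair the bias caused by earlier subtractions, and produce a small ball
that contains the true eigenvector. Line~4 selects a point of this ball so as to
keep the deflation errors spread out.

For the latter purpose the rule keeps a list of \emph{test vectors}, initially
empty. If $z$ joins the list at the end of step $j$, its \emph{load} after step
$k\ge j$ is $\operatorname{load}_k(z)=\sum_{j<i\le k}\ip{z}{u_i}^2$.

\begin{algorithm}[ht]
\caption{Step $k$ of the balanced rule}\label{alg:bal}
\begin{algorithmic}[1]
\REQUIRE $\eps$, the computed pair $(\hat\lambda_k,\hat v_k)$, and the data of the
earlier steps.
\STATE $\xi_i\gets\operatorname{sign}(\ip{u_i}{\hat v_k})
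\max\{|\ip{u_i}{\hat v_k}|-2r_i,0\}$ for $i<k$
\STATE $g\gets\hat\lambda_k\hat v_k+
\sum_{i<k}\mu_i\big(\ip{u_i}{\hat v_k}^{p-1}-\xi_i^{p-1}\big)u_i$
\STATE $y_k\gets\pm g/\|g\|$ with $\ip{y_k}{\hat v_k}>0$; \quad
$\mu_k\gets\ip{g}{y_k}/\ip{y_k}{\hat v_k}^{p-1}$; \quad $r_k\gets4\eps/|\mu_k|$
\STATE $u_k\in\argmin_{\|u-y_k\|\le r_k}
\sum_{z}(3/2)^{\operatorname{load}_{k-1}(z)+\ip{z}{u}^2}$, summed over the list
\STATE add to the list $u_k/(2r_k)$, and $z_{ik\alpha}/\|z_{ik\alpha}\|$ for all
$i<k$ and $\alpha\in[n]$ with $z_{ik\alpha}\ne0$, where
\[
z_{ik\alpha}=G_{ik}(G_{ik}+\alpha I)^{-1}u_i,\qquad
G_{ik}=\sum_{i<j\le k}u_ju_j^\top
\]
\RETURN $(\mu_k,u_k)$.
\end{algorithmic}
\end{algorithm}

Line~4 is a smooth convex problem over a ball, with at most $n^3$ terms in its
objective. Line~3 is well defined under the hypothesis of the next theorem. Where
it is not, the rule may return anything.

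\begin{theorem}\label{thm:upper}
For every $p\ge3$ there are $c,C>0$ with the following property. Let $\eps>0$, put
\[
\omega=\begin{cases}\eps\log^3n,&p=3,\\ \eps+\eps^{p-2}\log n,&p\ge4,\end{cases}
\]
and assume $\omega^{p-1}\le c\eps$. For every run with the balanced rule on an
input at level $\eps$, there is a permutation $\pi$ such that, for all $k\in[n]$,
\begin{enumerate}
\item[(a)] $(\mu_k,u_k)$ is within $4p\eps$ of $(\lambda_{\pi(k)},v_{\pi(k)})$;
\item[(b)] $(\hat\lambda_k,\hat v_k)$ is within $C\omega$ of
$(\lambda_{\pi(k)},v_{\pi(k)})$;
\item[(c)] $\big\|\hT_k-\sum_{j>k}\lambda_{\pi(j)}v_{\pi(j)}\tp\big\|\le C\omega$.
\end{enumerate}
\end{theorem}

We make two comments. First, $\kappa$ appears neither in the rule nor in the
theorem. Second, (a) gives weak accuracy for $\eps\le c(\log n)^{-6}$ when $p=3$,
and for $\eps\le c(\log n)^{-(p-1)/(p^2-3p+1)}$ when $p\ge4$. So the threshold
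$n^{-1/2}$ in Theorem~\ref{thm:main} is due to the requirement on the computed
pairs, whereas some dependence on $n$ remains even without that requirement.

\subsection{Proof of Theorem \ref{thm:upper}}
Constants in this subsection depend only on $p$. We relabel the eigenpairs and
change their signs as they are found. We will prove by induction on $k$ that
\begin{equation}\tag{$*_k$}
|\mu_i-\lambda_i|\le4p\eps\quad\text{and}\quad\|y_i-v_i\|\le r_i
\qquad\text{for all }i\le k.
\end{equation}
Write $\delta_i=u_i-v_i$ and
$\cD_k=\sum_{i\le k}(\mu_iu_i\tp-\lambda_iv_i\tp)$. Since $\omega\ge\eps$, the
hypothesis forces $\eps$ to be small. Hence $(*_k)$ and $\|u_i-y_i\|\le r_i$ imply
\begin{equation}\label{eq:basic}
|\mu_i|\ge\tfrac12,\qquad\|\delta_i\|\le2r_i=\frac{8\eps}{|\mu_i|}
\le\frac{4p\eps}{|\lambda_i|},\qquad\|u_i\|^2\le2\qquad(i\le k).
\end{equation}

The first lemma shows that lines 1--3 restore accuracy $O(\eps)$, even when the
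accumulated error is much larger than $\eps$.

\begin{lemma}\label{lem:debias}
There is $c_0>0$ such that the following holds. Assume $(*_{k-1})$, and that
$\|u_i-y_i\|\le r_i$ for $i<k$. Let $\gamma\ge\eps+\|\cD_{k-1}\|$ satisfy
$\gamma^{p-1}\le c_0\eps$. Then, after relabeling the remaining eigenpairs and a
change of sign, $(*_k)$ holds and $(\hat\lambda_k,\hat v_k)$ is within
$(2p+1)\gamma$ of $(\lambda_k,v_k)$.
\end{lemma}

\begin{proof}
Note that $\gamma^{p-2}\le c_0$. Apply Lemma~\ref{lem:one} to
$\hT_{k-1}=\sum_{j\ge k}\lambda_jv_j\tp+\cE-\cD_{k-1}$, and give the label $k$ to
the eigenpair it provides. This proves the last assertion. It also gives
$h:=\|\hat v_k-v_k\|\le2\gamma/\Lambda$, where
$\Lambda=\max_{j\ge k}|\lambda_j|\ge1$.

Put $x_i=\ip{v_i}{\hat v_k}$, so that $\sum_{i\ne k}x_i^2\le h^2$. For $i<k$ we
have $|\ip{u_i}{\hat v_k}-x_i|\le2r_i$, and therefore $|\xi_i|\le|x_i|$ and
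$|\xi_i-x_i|\le4r_i$. By \eqref{eq:kkt},
$g=\hT\hat v_k\tq-\sum_{i<k}\mu_i\xi_i^{p-1}u_i$. Thus
\[
g-\lambda_kx_k^{p-1}v_k=\cE\hat v_k\tq+\sum_{j>k}\lambda_jx_j^{p-1}v_j
+\sum_{i<k}(\lambda_ix_i^{p-1}-\mu_i\xi_i^{p-1})v_i
-\sum_{i<k}\mu_i\xi_i^{p-1}\delta_i.
\]
The coefficient of $v_i$ in the third term has modulus at most
$4p\eps|x_i|+4(p-1)|\mu_i|r_i|x_i|\le20p\eps|x_i|$. For small $c_0$ we obtain
\[
\|g-\lambda_kx_k^{p-1}v_k\|\le\eps+\Lambda h^{p-1}+20p\eps h+8\eps h^2
\le1.1\eps.
\]
We may assume $x_k^{p-1}\ge3/4$. Normalizing $g$ then shows that
$y_k=\operatorname{sign}(\lambda_k)g/\|g\|$ and
$\|y_k-v_k\|\le2.2\eps/(|\lambda_k|x_k^{p-1})\le3\eps/|\lambda_k|$. In particular,
$q=\ip{y_k}{\hat v_k}$ satisfies $|q-x_k|\le3\eps/|\lambda_k|$, and we may assume
$q^{p-1}\ge3/4$ as well. Finally,
\[
q^{p-1}|\mu_k-\lambda_k|\le|\ip{g}{y_k}-\lambda_kx_k^{p-1}|
+|\lambda_k||x_k^{p-1}-q^{p-1}|\le1.1\eps+3(p-1)\eps\le3p\eps.
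\]
Hence $|\mu_k-\lambda_k|\le4p\eps$, and then $3\eps/|\lambda_k|\le r_k$.
\end{proof}

It remains to bound $\cD_k$. We begin with the exponential potential argument for
online load balancing, due to Aspnes, Azar, Fiat, Plotkin and Waarts \cite{AAFPW}.
The unknown eigenvectors play the part of the offline solution.

\begin{lemma}\label{lem:load}
Under $(*_k)$, every test vector has load at most $L:=\log_{3/2}(2n^3)$ after
step $k$.
\end{lemma}

\begin{proof}
A test vector $z$ added at step $j$ satisfies $\sum_{i>j}\ip{z}{v_i}^2\le1$. For
a unit vector this is Bessel's inequality. For $z=u_j/(2r_j)$, use
$\ip{u_j}{v_i}=\ip{\delta_j}{v_i}$ and \eqref{eq:basic}.

Let $\phi(z)=(3/2)^{\operatorname{load}_k(z)}$ and $\Phi=\sum_z\phi(z)$. At step
$i\le k$, the vector $v_i$ is feasible in line~4. Loads never decrease, and
$(3/2)^t\le1+t/2$ on $[0,1]$. So the choice of $u_i$ increases
$\sum_z(3/2)^{\operatorname{load}(z)}$ by at most
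$\frac12\sum_z\phi(z)\ip{z}{v_i}^2$, summed over the list at that time. Each test
vector enters with weight one. Summing over $i$ gives $\Phi\le n^3+\Phi/2$.
\end{proof}

The loads control only the listed directions, and only their overlap with later
vectors. The next lemma converts this into a bound in every direction. For
$J\subseteq[k]$, let $U_J$ be the matrix with columns $u_i$, $i\in J$.

\begin{lemma}\label{lem:sub}
Assume $(*_k)$, and let $r>0$. If $J\subseteq\{i\le k:r_i\le r\}$, then
\[
\|U_J\|^2\le130\max\big\{1,(|J|r^2L^2)^{1/3}\big\}.
\]
\end{lemma}

\begin{proof}
Lemma~\ref{lem:load}, applied to $u_i/(2r_i)$, gives
\begin{equation}\label{eq:row}
u_i^\top G_{ij}u_i=\sum_{i<l\le j}\ip{u_i}{u_l}^2\le4r_i^2L\qquad(i\le j\le k).
\end{equation}
Fix $j\le k$ and $\alpha\in[n]$. Put $A_i=(G_{ij}+\alpha I)^{-1}$ for
$0\le i\le j$, and split $u_i=z_{ij\alpha}+w_i$, where $w_i=\alpha A_iu_i$ and
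$z_{jj\alpha}=0$. We claim that
\begin{equation}\label{eq:split}
\|z_{ij\alpha}\|^2\le r_i^2L/\alpha,\qquad
\sum_{i\le j}w_iw_i^\top\preceq(\alpha+2)I.
\end{equation}
The first bound follows from \eqref{eq:row} and the inequality
$t^2/(t+\alpha)^2\le t/(4\alpha)$ for $t\ge0$. For the second, the
Sherman--Morrison formula gives
\[
w_iw_i^\top=\alpha^2(1+u_i^\top A_iu_i)(A_i-A_{i-1})
\preceq\alpha(\alpha+2)(A_i-A_{i-1}).
\]
The sum telescopes, and $A_j=I/\alpha$.

Let $f(m)$ be the largest value of $\|U_J\|^2$ over admissible sets with
$|J|\le m$, and let $F(m)=(mr^2L^2)^{1/3}$. It suffices to prove
$f(m)\le100\max\{1,F(m)\}$ when $m$ is a power of two. Clearly $f(1)\le2$. Bounding
the off-diagonal part of $U_J^\top U_J$ by its Frobenius norm, and using
\eqref{eq:row}, gives $f(m)\le2+(8mr^2L)^{1/2}$. This is at most $10$ if
$F(m)\le2$. Also $f(m)\le2n$ for all $m$. In passing from $m$ to $2m$, we may
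therefore assume that $F=F(m)$ satisfies $1<F\le n$.

Let $m<|J|\le2m$. Let $J_1$ consist of the $m$ smallest elements of $J$, and let
$J_2=J\setminus J_1$. Split the columns of $U_{J_1}$ as above, with $j=\max J_1$ and
$\alpha=\lceil F\rceil$. The directions of the nonzero $z_{ij\alpha}$ joined the
list before any step in $J_2$. By Lemma~\ref{lem:load}, \eqref{eq:split} and the
induction hypothesis,
\[
\|U_{J_2}^\top U_{J_1}\|\le\sqrt{f(m)(\alpha+2)}
+\Big(\sum_{i\in J_1}L\|z_{ij\alpha}\|^2\Big)^{1/2}\le20F+F.
\]
Hence $\|U_J\|^2\le f(m)+21F\le121F\le100F(2m)$.
\end{proof}

\begin{lemma}\label{lem:error}
Under $(*_k)$, we have $\|\cD_k\|\le C\omega$.
\end{lemma}

\begin{proof}
Fix a unit vector $x$, and put $x_i=\ip{v_i}{x}$ and $d_i=\ip{\delta_i}{x}$. We
have $|(x_i+d_i)^p-x_i^p|\le C(|d_i||x_i|^{p-1}+|d_i|^p)$, while
$|\mu_id_i|\le8\eps$ and $\sum_i|x_i|^{p-1}\le1$. Together with $(*_k)$, these give
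\begin{equation}\label{eq:D}
|\cD_kx\tp|\le C\eps+C\sum_{i\le k}|\mu_i||d_i|^p.
\end{equation}

For $r,t>0$, let $J=\{i\le k:r_i\le r,\ |d_i|\ge t\}$. This set is empty unless
$t\le2r$. Lemma~\ref{lem:sub} gives
\[
|J|t^2\le\sum_{i\in J}d_i^2\le2\|U_J\|^2+2
\le C\max\big\{1,(|J|r^2L^2)^{1/3}\big\}.
\]
Whichever term attains the maximum, it follows that
\begin{equation}\label{eq:weak}
|J|\le CrL/t^3.
\end{equation}

Group the indices into classes $I_\nu=\{i\le k:2^\nu\le|\mu_i|<2^{\nu+1}\}$, for
integers $\nu\ge-1$. On $I_\nu$ we may take $r=4\eps2^{-\nu}$. If $p\ge4$, then
\eqref{eq:weak} yields
\[
\sum_{i\in I_\nu}|\mu_i||d_i|^p
\le2^{\nu+1}\int_0^{2r}pt^{p-1}\,\frac{CrL}{t^3}\,dt
\le C\,2^{-\nu(p-3)}\eps^{p-2}L.
\]
These bounds sum to at most $C\eps^{p-2}L$. If $p=3$, then \eqref{eq:weak} shows
that the $j$th largest value of $|d_i|^3$ in the class is at most $CrL/j$. Each
value is also at most $8r^3$. The class therefore contributes at most
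$C\min\{\eps L^2,\,n\eps^34^{-\nu}\}$. Using the first bound for $\nu\le\log_2n$ and
the second otherwise gives a total of at most $C\eps L^3$. Now apply \eqref{eq:D}.
\end{proof}

We can now close the induction. The statement $(*_0)$ is empty. If $(*_{k-1})$
holds, Lemma~\ref{lem:error} gives $\eps+\|\cD_{k-1}\|\le\gamma:=C\omega$, with $C$
independent of $k$. For small $c$ we have $\gamma^{p-1}\le c_0\eps$, so
Lemma~\ref{lem:debias} gives $(*_k)$ and (b). Part (a) follows from $(*_n)$ and
\eqref{eq:basic}. The tensor in (c) is $\cE-\cD_k$, which
Lemma~\ref{lem:error} bounds. \qed

\subsection{Proof of Theorem \ref{thm:main}}
For $p=3$, Theorem~\ref{thm:mhg} gives $\eps^\star(n)\ge cn^{-1/2}$ whenever
$K\ge20$. For $p\ge4$ and $\eps\le(\log n)^{-1/(p-3)}$, we have $\omega\le2\eps$.
When $n$ is large, Theorem~\ref{thm:upper} then applies and shows that the balanced
rule is $K_0$-accurate, with $K_0$ depending only on $p$.

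In the other direction, let $C$ be the constant of Theorem~\ref{thm:lower}. For
large $n$, part (i) of that theorem applies at $\eps=e^{C/2}n^{-1/2}$ if $p=3$, and
at $\eps=(2C/\log n)^{1/(p-3)}$ if $p\ge4$. \qed

\section{Conclusion}
We have determined the order of the noise level up to which a deterministic,
irrevocable deflation rule can retain the guarantee of SROAwRD for both its
computed and its subtracted pairs. The known condition is optimal for $p=3$. For
$p\ge4$ the optimal level is $(\log n)^{-1/(p-3)}$, and it is reached by solving one
convex problem per step. The appendix shows that the remaining dependence on $n$
comes from committing to each term once and for all. Two questions are left open.

\begin{question}
What is the optimal tolerance for weak accuracy? For $p=3$ our bounds place it
between constant multiples of $(\log n)^{-6}$ and $(\log n)^{-1}$. For $p=4$ they
place it between constant multiples of $(\log n)^{-3/5}$ and $(\log n)^{-1/2}$.
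\end{question}

\begin{question}
Does Theorem~\ref{thm:lower} extend to randomized rules? Our input is built from
the responses of the rule, so the proof does not cover them.
\end{question}

\appendix
\section{Deflation with revision}
Keep lines 1--3 of Algorithm~\ref{alg:bal}, applied to the current vectors $u_i$,
and discard the list of test vectors. At step $k$, choose \emph{all} of
$u_1,\dots,u_k$ afresh, subject to the convex constraints
\begin{equation}\label{eq:revise}
\|u_i-y_i\|\le r_i\quad(i\le k),\qquad\big\|[u_1,\dots,u_k]\big\|\le1.
\end{equation}
Then set $\hT_k=\hT-\sum_{i\le k}\mu_iu_i\tp$. This is a weighted, convex form of
the orthonormalization used in \cite{SS}. The method still computes only $n$ best
rank-one approximations, all of them unconstrained.

\begin{theorem}
For every $p\ge3$ there are $c,C>0$ such that the following holds in every run of
this method on an input at level $0<\eps\le c$. The constraints \eqref{eq:revise}
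are feasible at every step. Under a common permutation, the computed pairs and the
final pairs $(\mu_k,u_k)$ are within $C\eps$ of the eigenpairs. Moreover,
$\|\cT-\sum_k\mu_ku_k\tp\|\le C\eps$.
\end{theorem}

\begin{proof}
Assume $(*_k)$. Then $v_1,\dots,v_k$ satisfy \eqref{eq:revise}. Any solution of
\eqref{eq:revise} satisfies \eqref{eq:basic}, and hence \eqref{eq:D}. It also
satisfies $\|[\delta_1,\dots,\delta_k]\|\le2$. Therefore
\[
\sum_{i\le k}|\mu_i||d_i|^p\le8\eps\sum_{i\le k}d_i^2\le32\eps,
\]
and $\eps+\|\cD_k\|\le\gamma:=C\eps$. For small $c$ we have
$\gamma^{p-1}\le c_0\eps$. If $k<n$, Lemma~\ref{lem:debias} now gives $(*_{k+1})$
and the bound on the next computed pair. Induction from $k=0$ proves all the
assertions.
\end{proof}

\end{document}
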